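# Exact computation of the entire quantile regression process: near-linear time on regular data and conditionally optimal time on arbitrary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiclass conditional probabilities can be estimated by jittering the labels and fitting quantile regressions at many levels. Path-following algorithms return the fits at all levels exactly, but they examine all $n$ observations at every step and so take at least quadratic time. This paper gives an exact real-arithmetic algorithm that avoids this scan, for linear or ridge-penalized quantile regression with $d$ features and $K$ classes. Suppose the data are i.i.d., the features are log-concave, the class probabilities are at least $c_0$, and $n\ge Cd\log n$. Then the expected time is $nd^4\sqrt{K/c_0}$ up to logarithmic factors, whatever the form of the probabilities. For arbitrary features and labels, the expected time is $n^{3/2}\lambda^{-1/2}$ with a ridge parameter $1\le\lambda\le n$, and $n^{5/4}$ with Bayesian bootstrap weights and no penalty. These two bounds omit logarithmic factors and polynomial factors in $d$, $K$ and the diameter of the design. Under the Orthogonal Vectors hypothesis neither exponent can be lowered, although in the second case the output has nearly linear size.

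## 1 Introduction

Let $Y\in\{1,\ldots,K\}$ be a class label with conditional probabilities $p_k(x)$. Adding uniform noise on $(-1/2,1/2)$ to $Y$, as in Machado and Santos Silva (2005), gives a continuous response whose conditional quantiles determine every $p_k(x)$. Xu and Wang (2012) build a model-free probability estimator on this fact. They fit the penalized quantile regression of Li, Liu and Zhu (2007) on a grid of levels and record where the fits pass the class boundaries. Their motivation is computational, and they suggest that path following (Rosset, 2009; Takeuchi, Nomura and Kanamori, 2009) delivers all levels for about the price of one fit. The same hope concerns every use of the whole quantile regression process of Koenker and Bassett (1978).

Existing results do not justify it. The parametric simplex method of Koenker and d'Orey (1987) takes $O_p(n\log n)$ steps on regular data in fixed dimension (Portnoy, 1991), but each step scans the sample. Preprocessing accelerates one fit (Portnoy and Koenker, 1997) or a grid of fits (Chernozhukov, Fernández-Val and Melly, 2022). Dynamic convex hulls make steps cheap with one or two covariates (Chan, 2010). In higher dimension, ray-shooting structures (Agarwal and Matoušek, 1995) lead to exponents that approach two.

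Related solution paths can be exponentially long (Gärtner, Jaggi and Maria, 2012; Mairal and Yu, 2012). Random perturbation is known to shorten simplex and Lasso paths (Spielman and Teng, 2004; Kelner and Spielman, 2006; Li and Singer, 2018; Bach et al., 2025). Those analyses count steps, and they leave the cost of a step unchanged.

In this paper the total cost is analyzed, for finite-dimensional features. One deterministic algorithm computes the exact process from scratch, and three results are proved.

1. On i.i.d. data with log-concave features and class probabilities bounded below, its expected time is nearly linear in $n$ and polynomial in $d$. This covers the ordinary unweighted, unpenalized process.
2. On arbitrary features and labels, jittering gives expected time about $n^{3/2}\lambda^{-1/2}$ for $1\le\lambda\le n$. With exponential case weights the time is about $n^{5/4}$, even without a penalty.
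3. Unless the Orthogonal Vectors hypothesis fails, no algorithm with polynomial dependence on the other parameters improves these two exponents.

We know of no earlier near-linear bound for the exact process with polynomial dependence on dimension, and of no earlier lower bound that exceeds the size of the output.

The algorithm follows the usual path, but it revisits an observation only after that observation's residual has changed appreciably in relative terms. Certificates that expire during a motion come from kinetic data structures (Basch, Guibas and Hershberger, 1999). Tracking slacks to relative accuracy is used in interior point methods by van den Brand et al. (2020). Our analysis charges the work to the leave-one-out sensitivity of the fit. For random weights, this sensitivity is a covariance penalty in the sense of Efron (2004).

Section 2 describes the algorithm. Section 3 states the upper bounds and constructs the hard example. Section 4 lists the limitations, and the appendix contains the proofs.

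## 2 The quantile process and its computation

Throughout, $n\ge d+2\ge3$, and $C,c$ denote positive absolute constants that may change between uses. Time counts exact arithmetic operations, comparisons and square roots.

### 2.1 Path following

Let $x_i\in\mathbb R^d$ be feature vectors, $y_i\in[1/2,K+1/2]$ responses and $w_i>0$ weights. For $\theta=(\beta_0,\beta)$ put
$$
z_i=(1,x_i),\quad f_i=z_i^T\theta,\quad r_i=y_i-f_i,\quad W=\sum_i w_i,\quad T=\sum_iw_if_i .
$$
With the check loss $\rho_\tau(r)=\tau r+(-r)_+$ and a fixed $\lambda\ge0$, the criterion is
$$
\min_\theta\ \sum_{i=1}^n w_i\rho_\tau(r_i)+\frac\lambda2\|\beta\|^2. \tag{1}
$$
As in Li et al. (2007), the intercept is not penalized. A point $\theta$ solves (1) if and only if there are multipliers $b_i\in[0,1]$ such that
$$
\sum_i w_i(\tau-b_i)z_i=(0,\lambda\beta),\qquad b_i=0\text{ if }r_i>0,\qquad b_i=1\text{ if }r_i<0. \tag{2}
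$$
The *process* $\mathcal P$ is the set of pairs $(\tau,\theta)$ with $0<\tau<1$ and $\theta$ solving (1). The *elbow* is $\mathcal E=\{i:r_i=0\}$. In our settings $\mathcal P$ is almost surely a polygonal curve. To *compute* it means to output the initial residual signs, the successive vertices, and the observation that joins or leaves the elbow at each vertex. The estimator of Xu and Wang can then be read off for any grid.

Given the signs off the elbow, (2) and the equations $r_i=0$, $i\in\mathcal E$, determine a line in the unknowns $(\tau,\theta,b_{\mathcal E})$. A step follows this line, increasing $\tau+T$, until a multiplier reaches $0$ or $1$ or another residual vanishes. That observation then leaves or joins the elbow. The linear system has order $O(d)$ and changes by one row and one column, so it is updated in time $O(d^2)$. The only expensive part is finding the next residual to vanish.

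For $\lambda>0$, start from $\tau=0$, $\beta=0$, $\beta_0=\min_i y_i$. For $\lambda=0$, first run a preliminary phase from the same point. This phase uses $\lambda=1$, drops the restrictions $b_i\le1$ and $\tau<1$, and stops at the step that has no end. Then continue from the resulting $\theta$ with $\lambda=0$ and $\tau=0$.

**Lemma 1.** *Suppose that, given the features and weights, the responses are independent and have densities. If $\lambda=0$, suppose also that one of the following holds:*

- *the weights are one, and the features are i.i.d. with a density;*
- *the weights are i.i.d. exponential, and the features are fixed with nonsingular sample covariance.*

*Then almost surely the procedure is well defined and traces $\mathcal P$. If $\lambda=0$, the whole route of $\theta$, including the preliminary phase, is contained in the route for every sufficiently small $\lambda>0$.*

### 2.2 A tree of certificates

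Place the observations at the leaves of a binary tree of depth $\ell=\lceil\log_2n\rceil$, and let $\eta=1/(4\ell+4)$. Each node $v$ stores a past value $\theta_v$ of $\theta$. Let $\bar r_i$ be the residual of observation $i$ at the value stored in its leaf, and let $s_i=|\bar r_i|+1/n$. Node $v$ also stores
$$
H_v=\sum_{i\text{ below }v}z_iz_i^T/s_i^2,\qquad\text{which defines}\quad \|a\|_v=(a^TH_va)^{1/2}.
$$
Observations with $|\bar r_i|\le1/n$ are kept in a *watch list*. Initially every node stores the starting point.

To *refresh* $v$, set $\theta_v$ equal to the current $\theta$. If $v$ is a leaf, recompute $\bar r_i$, $H_v$ and membership of the watch list. Otherwise, refresh each child $v'$ with $\|\theta-\theta_{v'}\|_{v'}\ge\eta$, and then recompute $H_v$ as the sum over the children.

The algorithm is that of Section 2.1 with two changes:

- Only the watch list is searched for a vanishing residual.
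- Whenever $\|\theta-\theta_{\rm root}\|_{\rm root}$ reaches $\eta$, the motion pauses, the root is refreshed, and the search is repeated.

Let $J$ be the number of distinct residual sign vectors along the route, and put
$$
L=\sum_{i=1}^n\int\frac{|dr_i|}{|r_i|+1/n},\qquad h=\max_\theta\#\{i:|r_i|\le2/n\},
$$
where the integral is taken along the route.

**Lemma 2.** *The algorithm takes the same steps as the procedure of Section 2.1, and its time is*
$$
O\big(nd^2+d^2L\log^2n+(d^2+dh)(J+L\log n)\big).
$$

## 3 Running time theory

### 3.1 Upper bounds

Two settings are considered.

*Assumption 1.* The pairs $(x_i,y_i)$ are i.i.d., and $x_i$ has a log-concave density. The conditional density of $y_i$ given $x_i$ lies between $c_0>0$ and $1$ on $[1/2,K+1/2]$, and it vanishes elsewhere.

For jittered labels, the condition on the density says exactly that $p_k(x)\ge c_0$. Continuous responses are also allowed. The conditional quantiles need not be linear or even continuous.

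*Assumption 2.* The features $x_i$ and labels $Y_i\in\{1,\ldots,K\}$ are fixed and arbitrary. The responses are $y_i=Y_i+\epsilon_i$, with $\epsilon_i$ independent and uniform on $(-1/2,1/2)$.

Let $R=\max_{i,j}\|x_i-x_j\|$. Let $\kappa$ be the condition number of the feature covariance matrix, taken in the population under Assumption 1 and in the sample under Assumption 2. The symbol $\tilde O$ hides a fixed power of $\log(nK\kappa)$.

**Theorem 1.** *Suppose Assumption 1 holds, $w_i=1$, and $n\ge Cd\log n$. For every $\lambda\ge0$, the algorithm computes $\mathcal P$ in expected time*
$$
\tilde O\big(nd^4\sqrt{K/c_0}\big).
$$

**Theorem 2.** *Suppose Assumption 2 holds.*

*(a) If $w_i=1$ and $\lambda>0$, the expected time is*
$$
\tilde O\big(nd^2(1+R\sqrt{nK/\lambda})\big),
$$
*and the hidden factor does not involve $\kappa$.*

*(b) Let the $w_i$ be independent standard exponentials, independent of the jitter, and let $\kappa<\infty$. For every $\lambda\ge0$, the expected time is*
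$$
\tilde O\big(n^{5/4}d^{9/4}\sqrt K\big),\qquad\text{while}\quad EJ=\tilde O\big(n\sqrt{dK}\big).
$$

Part (a) uses no randomness beyond the jitter already present in the estimator. Part (b) gives the cost of one replicate of the Bayesian bootstrap (Rubin, 1981). There the time bound exceeds the size of the output by a power of $n$. The next example shows that this gap is intrinsic.

### 3.2 A hard example

The Orthogonal Vectors problem asks whether two lists of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, one from each list. The associated hypothesis is that no bounded-error randomized algorithm solves it in time $N^{2-\varepsilon}D^{O(1)}$ for any $\varepsilon>0$. In the usual discrete model it follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 3.** *Fix $\varepsilon>0$. Suppose that, under Assumption 2, some algorithm computes $\mathcal P$ in expected time $n^{\alpha-\varepsilon}\{dK(1+R)\log(2\kappa)\}^{O(1)}$ in one of the following cases:*

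*(a) $w_i=1$, $\lambda=n^a$ for a fixed $a\in[0,1)$, and $\alpha=(3-a)/2$;*

*(b) the weights are as in Theorem 2(b), $\lambda=0$, and $\alpha=5/4$.*

*Then Orthogonal Vectors has a bounded-error randomized algorithm with time $N^{2-\varepsilon/2}D^{O(1)}$ in the same model of computation.*

The example steers the fit through $M$ prescribed corners of a cube. Take $u_1,\ldots,u_M$ from the first list, and let $\sigma_j=2u_j-\mathbf 1$ and $\sigma_0=0$. Put $Q=8D$, $A=40D^2$ and $n_0=\lfloor n/5\rfloor$. Write the slope as $\beta=(\gamma,s,t)\in\mathbb R^{D+2}$, and shift the labels to $\{-Q,\ldots,Q\}$. Each observation below is specified by its fitted value, which determines its feature vector.

| Group | Fitted value | Label | Copies |
|---|---|---|---|
| first anchor | $\beta_0$ | $0$ | as many as make the total $n$ |
| second anchor | $\beta_0+s/M$ | $2$ | $n_0$ |
| third anchor | $\beta_0+t/M$ | $-8$ and $8$ | $n_0$ of each |
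| switch $j\le M$ | $\beta_0+A(t-js/M)-(\sigma_j-\sigma_{j-1})^T\gamma$ | $0$ | $\nu$ |
| test for $v$ in the second list | $\beta_0-v^T\gamma$ | $-Q/2$ | $1$ |
| upper wall $k\le D$ | $\beta_0+\gamma_k$ | $Q$ | between $n_1$ and $2n_1$ |
| lower wall $k\le D$ | $\beta_0-\gamma_k$ | $0$ | between $n_1$ and $2n_1$ |

The wall sizes are chosen so that each of the first $D$ features sums to zero over the sample.

As $\tau$ increases, the switches change sign in turn and push $\gamma$ toward $Qu_1,\ldots,Qu_M$. A test residual becomes nonpositive at the $j$th stage exactly when some $v$ is orthogonal to $u_j$. Up to factors in $D$ and $\log n$, the anchors can support $\nu M^2\approx n$, while $\nu$ must exceed the ridge force $\lambda$ or the weight fluctuation $\sqrt n$. This gives $M\approx\sqrt{n/\lambda}$ or $M\approx n^{1/4}$.

## 4 Summary

On regular data, the exact quantile regression process can be computed in nearly linear time with polynomial dependence on the dimension. On arbitrary jittered data, the exponents in Theorem 2 are optimal under the Orthogonal Vectors hypothesis, in the cases covered by Theorem 3.

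The results concern all quantile levels at one value of $\lambda$, and they assume bounded responses and exact arithmetic. An infinite-rank kernel must first be replaced by finitely many features, and the error of that replacement is not analyzed here. The hard instances have growing $d$ and $K$, so faster algorithms in fixed dimension are not excluded. The powers of $d$ have not been optimized.

## Appendix: technical proofs

**Preliminaries.** The criterion (1) equals $\sum_i w_i(-r_i)_++\lambda\|\beta\|^2/2-\tau T$ plus a term free of $\theta$. Hence $T$ is nondecreasing in $\tau$. Comparison with the constant fits $1/2$ and $K+1/2$ gives, on $\mathcal P$,
$$
1/2\le T/W\le K+1/2,\qquad \sum_iw_i|r_i|\le2KW. \tag{3}
$$
For the first bound, use $\rho_\tau(r)\ge\tau r$ and $\rho_\tau(r)\ge(\tau-1)r$. For the second, use that the optimal value is at most $\min(\tau,1-\tau)KW$.

The solutions of (2) with a given sign vector form a convex set, and there are at most $n^{Cd}$ sign vectors. If $\lambda>0$, then $\beta$ is unique, and $\beta_0$ is unique unless $\tau W$ is a sum of weights. So for $\lambda>0$ and any responses, $\mathcal P$ is a polygonal curve with at most $n^{Cd}$ segments. On a segment with constant $\tau$, only the intercept moves, and it moves upward.

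**Proof of Lemma 1.** Let $F=\{j:0<b_j<1\}$. We show that almost surely the following hold along the route:

(i) the vectors $z_j$, $j\in\mathcal E$, are linearly independent;

(ii) at most one elbow multiplier is at a bound;

(iii) for $\lambda=0$, the vectors $z_j$, $j\in F$, and $\sum_j w_jz_j$ span $\mathbb R^{d+1}$.

Failure of (i) would impose one of finitely many linear relations on the responses.

For (ii) with $\lambda>0$, or in the preliminary phase, fix the signs and fix two elbow multipliers at bounds. By (2), $\theta$ is an affine function of $\tau$, $\beta_0$ and the other $|\mathcal E|-2$ multipliers. These parameters satisfy one nontrivial linear equation, the first coordinate of (2). Thus $y_{\mathcal E}$ lies in a fixed affine subspace of dimension less than $|\mathcal E|$, which has probability zero.

For (iii), fix the partition into $F$, $\{b_j=0\}$ and $\{b_j=1\}$. Let $\mathcal N$ be the orthogonal complement of the $z_j$, $j\in F$. Let $a_0,a_1$ be the projections on $\mathcal N$ of $\sum w_jz_j$ over the last two sets. Then (2) gives $\tau a_0=(1-\tau)a_1$.

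With exponential weights, $a_0$ and $a_1$ are independent and have densities on two subspaces whose sum is $\mathcal N$. With random features the same holds given the $x_j$, $j\in F$, provided $F\ne\emptyset$. The case $F=\emptyset$ would force two disjoint subsamples to have equal means. Therefore, almost surely, either $\mathcal N=0$, or $\mathcal N$ is a line and $a_0+a_1\ne0$. This proves (iii). Together with (i), it gives (ii) for $\lambda=0$.

A homogeneous solution of the linear system for a step satisfies $\dot\tau\dot T=\lambda\|\dot\beta\|^2$. If also $\dot\tau+\dot T=0$, then $\dot\tau=\dot T=0$. It follows that $\dot\theta=0$, using (iii) when $\lambda=0$, and that $\dot b=0$ by (i). So the system with the normalization $\dot\tau+\dot T=1$ is nonsingular. By (ii), each step ends with a single event. By (iii), $\theta$ is determined by $(\tau,T)$ when $\lambda=0$, so $\mathcal P$ is a curve in that case too.

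A point of the preliminary phase satisfies (2) for small $\lambda>0$ after $\tau$ and $b$ are multiplied by $\lambda$. By (3), $\theta$ is therefore bounded, and hence constant on the final ray. The direction of that ray supplies multipliers for $\lambda=0$ and small $\tau$.

Finally, consider an edge of the process for $\lambda=0$. By (iii), the term $(0,\lambda\beta)$ can be absorbed by changing $\tau$ and $b_F$ by $O(\lambda)$. There are finitely many edges, which proves the containment. ∎

Since $T$ increases whenever $\theta$ moves, no route overlaps itself. By Lemma 1 and Fatou's lemma, **bounds on $EJ$ and $EL$ that are uniform in $\lambda>0$ also hold at $\lambda=0$.**

**Proof of Lemma 2.** Refreshing preserves $\|\theta_{{\rm parent}(v)}-\theta_v\|_v\le\eta$ at every nonroot node. Also, $|z_i^Ta|/s_i\le\|a\|_v$ whenever $i$ is below $v$. Telescoping from a leaf to the current point gives
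$$
|r_i-\bar r_i|\le(\ell+1)\eta s_i=s_i/4 .
$$
Off the watch list, $s_i<2|\bar r_i|$, so $r_i\ne0$. On the list, $|r_i|\le2/n$. The search is therefore correct and costs $O(dh)$.

Between consecutive refreshes of $v$, all $s_i$ below $v$ are constant and $|r_i|+1/n\le5s_i/4$. Over such a period,
$$
\eta\le\|\Delta\theta\|_v\le\sum_{i\text{ below }v}\frac{|\Delta r_i|}{s_i}\le\frac54\sum_{i\text{ below }v}\int\frac{|dr_i|}{|r_i|+1/n}.
$$
So the nodes at any one depth are refreshed at most $5(\ell+1)L$ times in total, at cost $O(d^2)$ each. There are at most $J+1$ steps, and one search follows each step and each refresh of the root. ∎

**The size of the watch list.** Under either assumption, the responses have conditional densities at most one. Suppose $|r_i|\le2/n$ for all $i$ in a nonempty set $S$. A minimal face of the polyhedron defined by these inequalities is cut out by at most $d+1$ equations $r_j=\pm2/n$. All the $r_i$, $i\in S$, are constant on that face.

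There are at most $(2n+1)^{d+1}$ choices of such equations. Given the responses involved, fix one solution $\theta$. Each other observation then has $|r_i|\le2/n$ independently, with probability at most $4/n$. Hence
$$
\Pr(h\ge d+1+k\mid x,w)\le(2n+1)^{d+1}4^k/k! .
$$
By (3), we always have $J+L\le n^{Cd}\log(KW/\min_i w_i)$. Taking $k$ to be a large multiple of $d\log n$ makes the exceptional event negligible. Lemma 2 now gives
$$
E(\text{time})=\tilde O\big(d^2(n+EJ+EL)\big). \tag{4}
$$

**Removing one response.** In Lemmas 3–5 and the proofs of Theorems 1 and 2, assume $\lambda>0$. Let $I_i=[1/2,K+1/2]$ under Assumption 1, and $I_i=[Y_i-1/2,Y_i+1/2]$ under Assumption 2. Write $|I|$ for the common length.

Let $\mathcal P_i^+$ and $\mathcal P_i^-$ be the processes with $y_i$ replaced by the upper and the lower endpoint of $I_i$. On these curves, $u$ denotes the fitted value at $x_i$. They do not depend on $y_i$, and (2) shows that
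$$
\{(\tau,\theta)\in\mathcal P:\pm r_i>0\}=\{(\tau,\theta)\in\mathcal P_i^\pm:\pm(y_i-u)>0\}. \tag{5}
$$
Let $a_i^+(u)=1/\{1+{\rm dist}(u,I_i)\}$ when $u$ is below the upper endpoint, and $0$ otherwise. Define $a_i^-$ symmetrically. With a dot now denoting $\partial/\partial\tau$, put
$$
V=\sum_{i,\pm}E\int_0^1a_i^\pm(u)|\dot u|\,d\tau .
$$
Let $V_0\le V$ be the same sum with $a_i^\pm$ replaced by the indicator of the interior of $I_i$.

**Lemma 3.** *We have $EJ\le C(n|I|+V_0)$ and $EL=\tilde O(n|I|+V)$.*

*Proof.* By (5), a sign changes only where some $\mathcal P_i^\pm$ meets the level $u=y_i$. Conditionally on all other data, the expected number of such meetings is at most $\int1\{u\in I_i\}|du|$. Moreover, given the features,
$$
E_{y_i}\frac{1\{\pm(y_i-u)>0\}}{|y_i-u|+1/n}\le C\log(nK)\,a_i^\pm(u).
$$
So (5) bounds $EL$ by $C\log(nK)\sum_{i,\pm}E\int a_i^\pm(u)|du|$.

These line integrals include the segments with constant $\tau$, on which $u$ increases. Let $\Psi$ be a primitive of either weight function. The variation of $\Psi(u)$ is at most its range plus twice its total decrease, and decreases occur only on the other segments. The range is at most $|I|$ for the indicator. For $a_i^\pm$ it is at most $|I|+\log(1+2KW/w_i)$, by (3). ∎

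**Lemma 4.** *Allow the penalty to be $\beta^T\Lambda\beta/2$ with $\Lambda$ positive definite. Let $\tau$ vary, alone or together with $w_i$ or $x_i$. At almost every parameter value with $r_i\ne0$, there are a matrix $0\preceq\Gamma\preceq\Lambda^{-1}$ and a number $c_i\ge0$ such that*
$$
\dot f_i^2\le c_i\dot T,\qquad \|\dot\beta\|^2\le{\rm tr}(\Gamma)\,\dot T,\qquad
\frac{\partial f_i}{\partial w_i}=(\tau-b_i)c_i,\qquad \frac{\partial\beta}{\partial x_i}=w_i(\tau-b_i)\Gamma .
$$
*If $\Lambda=\lambda I$, then $c_i\le R^2/\lambda$ and $\dot T\le W^2R^2/\lambda$.*

*Proof.* The sign vectors partition the parameters into finitely many semialgebraic sets. So almost everywhere the sign vector is locally constant, the fit is unique, and the elbow contains some index $l$.

Let the columns of $U$ be a basis of the orthogonal complement of $\{x_j-x_l:j\in\mathcal E\}$, and put $\Gamma=U(U^T\Lambda U)^{-1}U^T$. Eliminating the intercept and the elbow multipliers from (2) gives, locally,
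$$
\beta=\text{const}+\Gamma\sum_{j\notin\mathcal E}w_j(\tau-b_j)(x_j-x_l),\qquad f_j=y_l+\beta^T(x_j-x_l).
$$
With $g=\sum_jw_j(x_j-x_l)$, we get $\dot\beta=\Gamma g$ and $\dot T=g^T\Gamma g$. Take $c_i=(x_i-x_l)^T\Gamma(x_i-x_l)$. The claims follow by differentiation and the Cauchy–Schwarz inequality. ∎

The next lemma controls the extreme levels uniformly in $\lambda$. Put $\bar\tau=\min(\tau,1-\tau)$ and
$$
\omega(\tau)=1+\min\{|\log\bar\tau|,\ |\log(\bar\tau/\lambda)|\}^2 .
$$
Let $B$ be the supremum of $\|\beta\|$ over all $\theta$ satisfying the second bound in (3). Set $\Pi=2+W+1/\min_iw_i+R+B$.

**Lemma 5.** *For any responses in $[1/2,K+1/2]$,*
$$
\int_0^1\frac{d\tau}{\bar\tau\,\omega}\le C,\qquad\int_0^1\omega\dot T\,d\tau\le CKW\log^2\Pi .
$$

*Proof.* The first claim follows by substituting $\log\bar\tau$. For the second, by symmetry take $\tau\le1/2$, and let $\tau_0=\min_iw_i/W$. On $\tau\ge\tau_0$ we have $\omega\le C\log^2\Pi$, and $T$ increases by at most $KW$.

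For $\tau<\tau_0$, (2) forces $b_j<1$ for every $j$, so all residuals are nonnegative. Let $T_0$ be the maximum of $T$ under this constraint. Its maximizer has $\|\beta\|\le B$, and comparison with it gives
$$
0\le T_0-T(\tau)\le\lambda B^2/(2\tau).
$$
Lemma 4 also gives $\int_0^\tau\dot T\le\tau W^2R^2/\lambda$. Hence the measure $\dot T\,d\tau/W$ gives mass at most $\min(K,C\Pi^3e^{-k})$ to the set $\{\tau<\tau_0:|\log(\tau/\lambda)|\ge k\}$. Integrating this tail bound completes the proof. ∎

**Proof of Theorem 1.** Scale the features so that their covariance has largest eigenvalue one. This changes only $\lambda$, and Lemma 5 will be applied in these coordinates. All other norms below refer to centered coordinates with identity covariance, in which Lemma 4 applies with a general $\Lambda$.

Let $q$ be the feature density. We use the following facts from Lovász and Vempala (2007, Section 5).

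- Every unit projection has density at most $1$, density at least $c$ on $[-1/9,1/9]$, and tail probability at most $e^{1-t}$ beyond $t$.
- For $\|x\|\le1/9$, we have $q(x)\ge e^{-Cd}\sup q$.

By the density bound and Chebyshev's inequality, $\Pr(|z^T\theta|<a\|\theta\|)\to0$ as $a\to0$, uniformly in $\theta$.

*Step 1: nearby fits are separated by many observations.* Write $I=[1/2,K+1/2]$. For a constant $C_1$, let
$$
\mathcal B_a=\{\theta:\|\beta\|\le C_1K,\ {\rm dist}(\beta_0,I)\le a\|\beta\|\}.
$$
The lower bound on the projection density gives $\Pr(z^T\theta\in I)\ge c$ for $\theta\in\mathcal B_{1/18}$.

Take $\theta,\theta'\in\mathcal B_{1/36}$ and put $\Delta=\theta-\theta'$. The quarter of the segment between them that adjoins the endpoint of larger slope norm lies in $\mathcal B_{1/18}$. Choose the constant $a_1$ so that $\Pr(|z^T\Delta|<a_1\|\Delta\|)\le c/2$, and define
$$
S(\theta,\theta')=\{(x,y):y\text{ is strictly between }z^T\theta\text{ and }z^T\theta',\ |z^T\Delta|\ge a_1\|\Delta\|\}.
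$$
Integrating the conditional density along that quarter gives
$$
\Pr\{S(\theta,\theta')\}\ge c\,c_0\|\Delta\|. \tag{6}
$$

Fix $i$, and let $\varrho=Cd\log n$. We use the relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993). For a class with $n^{O(d)}$ traces on $2n$ points, it shows that every member contains at least half its expected number of observations minus $Cd\log n$, with failure probability at most $n^{-C'd}$. Here $C'$ can be made arbitrarily large by increasing $C$.

Combine this with Bernstein's inequality on a net of the unit sphere. Outside probability $n^{-C'd}$, the observations other than $i$ satisfy all of the following:

- $\|x_j\|\le\varrho$ for each $j$, and $\|\sum_{j\ne i}x_j\|\le n/72$;
- $\sum_{j\ne i}|z_j^T\theta|\ge cn\|\theta\|$ for every $\theta$;
- each $S(\theta,\theta')$ in (6) contains at least $c\,c_0n\|\Delta\|-Cd\log n$ of them.

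The constant in the second property does not depend on $C_1$. Choose $C_1$ so that this property and (3) force $\|\theta\|\le C_1K$. Call the resulting event $G$.

On $G\cap\{\|x_i\|\le\varrho\}$, the sample mean satisfies $\|\bar x\|\le1/36$, because $n\ge Cd\log n$. By (3), both curves $\mathcal P_i^\pm$ then lie in $\mathcal B_{1/36}$. Also $\log\Pi=\tilde O(1)$. Off this event, the integral in $V$ is at most $n^{Cd}\{K+\log(1+2nK)\}$, so its expected contribution is $\tilde O(K)$.

*Step 2: averaging over one feature vector.* Fix the other observations in $G$, a sign $\pm$, and $\tau$ with $n\tau\notin\mathbb Z$. Let $\Omega$ be the set of values of $x_i$ with $\|x_i\|\le\varrho$ for which $a_i^\pm(u)>0$ on $\mathcal P_i^\pm$. On $\Omega$ the multiplier $b_i$ is constant, equal to $0$ or $1$.

For $x,x'\in\Omega$, subtract the corresponding equations (2) and multiply by $\Delta=\theta-\theta'$:
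$$
\sum_{j\ne i}(b_j-b_j')(f_j-f_j')+(\beta-\beta')^T\Lambda(\beta-\beta')=(\tau-b_i)(x-x')^T(\beta-\beta').
$$
Every term on the left is nonnegative. Thus $(\tau-b_i)\beta_k$ is nondecreasing in the $k$th coordinate of $x_i$ on $\Omega$.

Each observation in $S(\theta,\theta')$ contributes at least $a_1\|\Delta\|$ to the left side, while the right side is at most $2\varrho\|\Delta\|$. So there are at most $2\varrho/a_1$ such observations, and $G$ gives
$$
\|\Delta\|\le\delta:=Cd\log n/(c_0n).
$$
Apply Lemma 4 and integrate along coordinate lines. For almost every $\tau$,
$$
\bar\tau\int_\Omega{\rm tr}(\Gamma)\,q\le\delta\sum_{k=1}^d\int\sup_{x_k}q\;dx_{-k}. \tag{7}
$$

Each integral on the right is at most $Cd$. To see this, let $X$ have density $q$. For small $\xi>0$, log-concavity gives
$$
q\big((1-\xi)x\pm\xi e_k/9\big)\ge e^{-Cd\xi}q(x).
$$
The laws of both vectors $(1-\xi)X\pm\xi e_k/9$ are therefore within $Cd\xi$ of that of $X$ in total variation. Comparing the two, a shift of $X$ by $\xi e_k$ changes its law by at most $Cd\xi$. Divide by $\xi$, let $\xi\to0$, and use Fatou's lemma and the unimodality of $q$ on lines. It follows that (7) is $\tilde O\{d^3/(c_0n)\}$.

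*Step 3: conclusion.* Since $u=T/n+\beta^T(x_i-\bar x)$, Lemma 4 gives
$$
|\dot u|\le\dot T/n+\|x_i-\bar x\|\{{\rm tr}(\Gamma)\dot T\}^{1/2}.
$$
The first term integrates to at most $K$. By Cauchy–Schwarz, (7) and Lemma 5, the expected integral of the second over $G\cap\{x_i\in\Omega\}$ is at most
$$
\Big(E\Big[\|x_i-\bar x\|^2\,1_{G,\,\|x_i\|\le\varrho}\int\omega\dot T\,d\tau\Big]\Big)^{1/2}
\Big(\int E\big[\bar\tau\,{\rm tr}(\Gamma)1_{G,\,x_i\in\Omega}\big]\frac{d\tau}{\bar\tau\omega}\Big)^{1/2}
=\tilde O\big(d^2\sqrt{K/c_0}\big).
$$
Since $c_0\le1/K$, we obtain $nK+V=\tilde O(nd^2\sqrt{K/c_0})$ uniformly in $\lambda$. Lemma 3 and (4) finish the proof. ∎

**Proof of Theorem 2.** (a) By Lemma 4 and (3),
$$
\int_0^1a_i^\pm(u)|\dot u|\,d\tau\le\frac R{\sqrt\lambda}\Big(\int_0^1\dot T\,d\tau\Big)^{1/2}\le R\sqrt{nK/\lambda}.
$$
Now apply Lemma 3 and (4).

(b) Scale the features so that the sample covariance has largest eigenvalue one. Then $R\le2\sqrt{nd}$ and $B\le CK\sqrt\kappa\,W/\min_jw_j$. Lemma 5 and integration against the exponential law give, on each $\mathcal P_i^\pm$,
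$$
E\frac{\int\omega\dot T\,d\tau}{w_i+1/n}=\tilde O(nK). \tag{8}
$$

Let $\phi(r)=1\{r\ne0\}\{1+|r|/(1+|r|)\}$. Fix $\tau$, and write $u^\pm$ for the fitted value at $x_i$ on $\mathcal P_i^\pm$. By (5), the conditional expectation of $\phi(r_i)$ given everything except $y_i$ is
$$
\Phi_i=G^+(u^+)+G^-(u^-),\qquad G^\pm(u)=E\big[\phi(y_i-u)1\{\pm(y_i-u)>0\}\big].
$$
Differentiation shows that $|(G^\pm)'|\ge(a_i^\pm)^2/4$ almost everywhere.

Minimizing the criterion with $u$ held fixed leaves a convex function of $u$ plus $w_i$ times a check loss. So increasing $w_i$ moves $u^\pm$ toward the corresponding endpoint of $I_i$ without crossing it. Both terms of $\Phi_i$ are therefore nonincreasing in $w_i$, and $0\le\Phi_i\le2$.

Integration by parts against $e^{-w}$ gives
$$
E\big[w_i|\partial_{w_i}\Phi_i|\big]\le E[(1-w_i)\phi(r_i)],\qquad E|\partial_{w_i}\Phi_i|\le2 .
$$
By Lemma 4, for almost every $\tau$,
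$$
\sum_{i,\pm}E\big[(w_i+1/n)\,\bar\tau\,(a_i^\pm)^2c_i\big]\le8+4E\sum_i(1-w_i)\phi(r_i). \tag{9}
$$

The function $\phi$ is a mixture, of total mass two, of the indicators $1\{|r|>t\}$, $t\ge0$. Given the responses, there are at most $n^{Cd}$ sets $\{i:|r_i|>t\}$ as $\theta$ and $t$ vary. Bernstein's inequality and a union bound show that (9) is $\tilde O(\sqrt{nd})$.

Now use $|\dot u|\le(c_i\dot T)^{1/2}$, Cauchy–Schwarz, (8), (9) and Lemma 5:
$$
V\le\Big(\int\tilde O(\sqrt{nd})\frac{d\tau}{\bar\tau\omega}\Big)^{1/2}\big(\tilde O(n^2K)\big)^{1/2}=\tilde O\big(n^{5/4}d^{1/4}\sqrt K\big).
$$
This is uniform in $\lambda$, and the time bound follows from Lemma 3 and (4).

To bound $J$, repeat the argument with $\phi(r)=1\{r\ne0\}$. Then $|(G^\pm)'|$ is the indicator of $I_i$, and
$$
E\sum_i(1-w_i)\phi(r_i)=E\sum_{i\in\mathcal E}(w_i-1)\le(d+1)E\max_iw_i=\tilde O(d).
$$
Hence $V_0=\tilde O(n\sqrt{dK})$. ∎

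**Proof of Theorem 3.** We may assume that $N$ is large and $D\le N$. Use the example of Section 3.2 with $n_1=\lceil C_0(N+\nu M)\rceil$, where $C_0$ is a large constant, and with the following parameters.

In case (a), take
$$
M=\lfloor N^{(1-a)/2}\rfloor,\qquad n=\lceil N(CD^3)^{1/(1-a)}\rceil,\qquad \nu=\lfloor\lambda(Q+1)\rfloor+1 .
$$
In case (b), take
$$
M=\lfloor N^{1/4}\rfloor,\qquad n=\lceil CND^2\log N\rceil,\qquad\nu=\lceil\sqrt N\log N\rceil .
$$
For $C$ large, both choices satisfy
$$
n\ge C_0(A\nu M^2+Dn_1). \tag{10}
$$
The walls can be balanced, since each of the first $D$ features has an integer sum of magnitude at most $N+\nu$ over the switches and tests. Moreover $d$, $K$ and $R$ are polynomial in $D$, and $\kappa$ is polynomial in $n$.

By Bernstein's inequality, the following hold with probability at least $0.99$.

- The total weight of each anchor label class, of each wall, of all switches and of all tests is within ten percent of its size.
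- For every $k\le D$, the sum $\sum(w_i-1)x_{ik}$ has magnitude at most $\zeta$. This holds for the sum over the whole sample, and for the sum over switches $1,\ldots,j$ for every $j$.

Here $\zeta=0$ in case (a), and $\zeta=C\sqrt{N\log N}$ in case (b). In both cases
$$
\nu>2\ze+\lambda(Q+1). \tag{11}
$$
Work on this event, with $\tau\in[1/4,3/4]$.

*The anchors.* By (3), $|s|,|t|\le CKM$. The coordinates $s$, $t$ and $\beta_0$ of (2) then show that, within each anchor group,
$$
\Big|\sum w_i(\tau-b_i)\Big|\le C(A\nu M^2+Dn_1).
$$
By (10), the weighted mean of $b_i$ in each anchor group is within $1/8$ of $\tau$. Hence $|\beta_0|\le1/2$ and $1\le s/M\le3$. Also $t\le-7M$ at $\tau=1/4$, and $t\ge7M$ at $\tau=3/4$. By continuity, for each $j\le M$ the process has a first point at which
$$
t=(j+1/2)s/M.
$$
Call it the $j$th checkpoint.

*The walls.* Let $B_k^+$ and $B_k^-$ be the sums of $w_ib_i$ over the upper and lower walls $k$. Coordinate $k$ of (2) reads
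$$
B_k^+-B_k^-+\lambda\gamma_k=\tau\sum_iw_ix_{ik}-\sum_{\rm switches}w_ib_ix_{ik}+\sum_{\rm tests}w_ib_iv_k. \tag{12}
$$
The right side has magnitude at most $\zeta+4\nu M+2N<n_1/2$. If $\gamma_k>Q+1$, the left side would exceed $n_1/2$. If $\gamma_k<-1$, it would be below $-n_1/2$. Therefore $-1\le\gamma_k\le Q+1$.

*The checkpoints.* Since $A/2>1+2D(Q+1)$, at checkpoint $j$ the switches $1,\ldots,j$ have $b_i=1$ and the remaining switches have $b_i=0$. The first two terms on the right of (12) then sum to $\nu\sigma_{jk}$, with error at most $2\zeta$. The last term is nonnegative.

If $u_{jk}=1$, then (11) and (12) force $B_k^+>0$, so $\gamma_k\ge Q-1$. Thus a test with $v^Tu_j>0$ has $v^T\gamma\ge7D$. Its residual is within $1$ of $v^T\gamma-4D$, and so it is positive.

Suppose all tests have positive residuals. The last term of (12) then vanishes, and $u_{jk}=0$ forces $B_k^->0$ and $\gamma_k\le1$. A test with $v^Tu_j=0$ would have $v^T\gamma\le D$ and a negative residual, which is a contradiction.

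Therefore some test has a nonpositive residual at checkpoint $j$ if and only if the second list contains a vector orthogonal to $u_j$. One pass through the output locates the checkpoints and maintains the number of such tests.

Finally, split the first list into $O(N/M)$ blocks of size $M$, repeating vectors if necessary. On each block, stop the assumed algorithm at ten times its expected time bound, and take a majority over $O(\log N)$ independent draws of the jitter and weights. In both cases $M=\lfloor N^{\alpha-1}\rfloor$, so the total time is
$$
(N/M)\,N^{\alpha-\varepsilon}(D\log N)^{O(1)}\le N^{2-\varepsilon/2}D^{O(1)}.\qquad∎
$$
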